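\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\H}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\sd}{\mathtt{sd}}
\newcommand{\st}{\mathtt{st}}
\newcommand{\VC}{\mathtt{VC}}
\newcommand{\LR}{\mathtt{LR}}
\newcommand{\eps}{\varepsilon}

\title{Large spheres force stacks of thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find a pattern that is unavoidable in concept classes of large spherical dimension. However the concepts of such a class are placed in general position in $\R^k$, there are $N$ well-separated clusters of concepts and $N$ domain points such that every cluster contains all thresholds on these same points. If some placement avoids the pattern, then on finite domains the class has proper agnostic list-replicable learners whose list size depends only on $k$, $N$, and the accuracy.

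This gives a common explanation for the finiteness of the spherical dimension of classes of bounded sign-rank and of bounded Littlestone dimension. It also applies to classes of bounded twin-width or radius-one merge-width, to ordered classes of subquadratic growth, and to all bounded Boolean combinations of these. In particular, no such combination disambiguates linear classifiers in high dimension, whatever their margin. The criterion does not cover all classes of bounded VC dimension.
\end{abstract}

\section{Introduction}

Many impossibility proofs in learning theory find a sphere among the distributions realizable by a class and apply the Borsuk--Ulam theorem to it. Chornomaz, Moran, and Waknine~\cite{CMW} isolated the parameter behind these proofs, the \emph{spherical dimension} $\sd(\H)$, and asked what a large sphere says about the combinatorics of $\H$. They conjectured that it forces a large shattered set, and proved that a $2$-sphere forces a shattered pair.

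Two other consequences of a large sphere are known. The first is geometric: the class cannot be represented by halfspaces in low dimension~\cite{CMW}. The second is combinatorial: the class contains many thresholds, because classes of bounded Littlestone dimension have list-replicable learners~\cite{BLM}, which large spheres obstruct~\cite{CCMY,CMW}. The two proofs have little in common. Neither applies, for example, to intersections of a halfspace with a concept from a Littlestone class.

We show that both are special cases of one statement. Regard a finite class $\H$ on a finite domain $X$ as a sign matrix whose rows, which may repeat, are the concepts. A subclass \emph{contains thresholds on} $(x_1,\dots,x_N)$ if it has concepts $h_0,\dots,h_N$ with
\[
h_a(x_b)=+\iff b\le a.
\]
A \emph{placement} is an injective map $\varphi\colon\H\to\R^k$, $k\ge1$, whose image is in general position. It need not be related to the values of the concepts in any way. The \emph{hull} of a subclass is the convex hull of its image. Disjoint nonempty subclasses are \emph{well separated} if no hyperplane meets $k+1$ of their hulls. For $k=1$, a placement is a linear order, and well-separated subclasses are those that lie in disjoint intervals.

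\begin{definition}[Stacking number]
An \emph{$N$-stack} in a placement consists of points $x_1,\dots,x_N\in X$ and $N$ well-separated subclasses, each of which contains thresholds on $(x_1,\dots,x_N)$. The \emph{stacking number} $\st(\H)$ is the least $N$ such that, for some $k\le N$, there is a placement of $\H$ in $\R^k$ with no $N$-stack. For an infinite class we take the supremum over its finite submatrices.
\end{definition}

\begin{theorem}[Spheres force stacks]\label{t-main}
There is a function $F$ such that $\st(\H)\le N$ implies $\sd(\H)\le F(N)$. Thus, if a finite class has $\sd(\H)>F(N)$, then every placement of it in dimension at most $N$ contains an $N$-stack.
\end{theorem}

We derive Theorem~\ref{t-main} from a learning rule.

\begin{theorem}[List replicability without stacks]\label{t-list}
For all $N$ and $\eps>0$ there is $L=L(N,\eps)$ such that every class on a finite domain with $\st(\H)\le N$ has a proper agnostic $(\eps,L)$-list replicable learner.
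\end{theorem}

\subsection*{How we can use the stacking number}

\subsubsection*{Classes of bounded width}
Merge-width, introduced by Dreier and Toru\'nczyk~\cite{DT}, is a family of graph parameters that are bounded on classes of bounded twin-width and on classes of bounded expansion. We need only its least restrictive member, of radius one, applied to the incidence graph of the class.

\begin{theorem}\label{t-examples}
Let $\H$ be a finite class.
\begin{enumerate}
\item If its sign-rank is at most $w$, then $\st(\H)\le w+1$.
\item If its Littlestone dimension is at most $w$, then $\st(\H)\le 2^{w+1}-1$.
\item If its radius-one merge-width is at most $w$, then $\st(\H)\le 4w+1$.
\item Order $\H$ linearly and, for each final segment, add a domain point labeled $+$ by exactly the concepts in that segment. If the resulting class has fewer than $N(N+1)$ patterns on every set of at most $2N-1$ points, then $\st(\H)\le N$.
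\end{enumerate}
\end{theorem}

The first two items recover, qualitatively, the two results mentioned above. As far as we know, no bound on the spherical dimension was known in the last two cases. By the fourth item, an ordered class with growth function $o(m^2)$ has finite spherical dimension.

\subsubsection*{Boolean combinations}
A class $\H$ is a \emph{Boolean combination} of sign matrices $A_1,\dots,A_q$, all indexed by $\H\times X$, if $h(x)=\Phi(A_1(h,x),\dots,A_q(h,x))$ for some $\Phi\colon\{-,+\}^q\to\{-,+\}$. We do not know whether such combinations preserve the finiteness of $\sd$. They do preserve that of $\st$.

\begin{theorem}\label{t-boolean}
A Boolean combination of $q$ matrices of stacking number at most $N$ has stacking number bounded by a function of $q$ and $N$.
\end{theorem}

Hence the four types in Theorem~\ref{t-examples} can be mixed freely. Combinations of the first type already include semialgebraic classes of bounded description complexity.

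\subsubsection*{Disambiguations of linear classifiers with margin}
Alon, Hanneke, Holzman, and Moran~\cite{AHHM} asked how simple a total class extending the linear classifiers with margin can be. As in~\cite{CMW}, a total class on $\Sph^n$ \emph{disambiguates} $\Sph^n$ if there is $\delta>0$ such that, for every $u\in\Sph^n$, some concept is $+$ on the $\delta$-neighborhood of $u$ and $-$ on that of $-u$. Note that $\delta$ may decrease arbitrarily fast with $n$.

\begin{corollary}\label{c-disamb}
For all $q$ and $w$ there is $n$ such that no disambiguation of $\Sph^n$ is a Boolean combination of $q$ total matrices, each of which has sign-rank, Littlestone dimension, or radius-one merge-width at most $w$ on all its finite submatrices.
\end{corollary}

\subsection*{What is known, and what we do not prove}
On finite domains, the list replicability number, and hence $\sd$, is bounded in terms of sign-rank~\cite{BHHLT25} and of height~\cite{BHHLT26}. Zhang~\cite{Zhang} bounds it by $O(\log|\H|\log|X|)$ for all classes. Littlestone classes have agnostic learners with accuracy-dependent lists~\cite{BGHH}. Extremal classes satisfy $\sd\le2\VC-1$~\cite{CMW}. For a fixed gap, Bourneuf, Kiladjian, and Thomass\'e~\cite{BKT} show that disambiguations of Gap Hamming Distance have unbounded VC dimension.

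Our bounds are qualitative, and are much larger than the known ones where both apply. The list size in Theorem~\ref{t-list} depends on $\eps$, and the sample size depends on the class. We also do not decide the conjecture of~\cite{CMW} that $\sd$ is bounded in terms of $\VC$ (see also~\cite[Question~9]{FHV}). In fact, Theorem~\ref{t-main} does not reach all VC classes.

\begin{proposition}\label{p-limit}
There are finite classes with $\VC\le2$ and arbitrarily large stacking number.
\end{proposition}

\subsection*{Paper overview}
Section~\ref{s-prelim} collects definitions and the results we cite. Section~\ref{s-main} states the two main lemmas and derives Theorems~\ref{t-main} and~\ref{t-list} from them. Section~\ref{s-app} contains the applications. The two lemmas are proved in Appendices~\ref{a-gap} and~\ref{a-partition}, and Proposition~\ref{p-limit} in Appendix~\ref{a-limit}.

\section{Preliminaries}\label{s-prelim}

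We write $[n]=\{1,\dots,n\}$. Classes are nonempty, and classes and domains are finite unless stated otherwise. The \emph{overlap} of an indexed family of sets is the largest number of its members with a common point.

\subsection{Learning theory toolbox}
Let $\PP$ be the compact space of all distributions on $X\times\{-,+\}$, with the total variation distance. The \emph{loss} and the \emph{excess loss} of $h$ under $\mu\in\PP$ are
\[
L_\mu(h)=\Pr_{(x,y)\sim\mu}[h(x)\ne y],
\qquad
e_\mu(h)=L_\mu(h)-\min_{g\in\H}L_\mu(g).
\]
We call $\mu$ \emph{realizable} if this minimum is $0$. Flipping all labels in $\mu$ gives the distribution $-\mu$, and
\begin{equation}\label{e-flip}
L_\mu(h)+L_{-\mu}(h)=1.
\end{equation}
The spherical dimension $\sd(\H)$ is the largest $n$ for which there is a continuous map $s$ from $\Sph^n$ to the realizable distributions with $s(-u)=-s(u)$. It is $-1$ if there is no such $n$. For infinite classes one takes the supremum over finite subdomains.

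A learning rule with outputs in $\H$ is a \emph{proper agnostic $(\eps,L)$-list replicable learner} if for every $\delta>0$ there is a sample size with the following property. For every $\mu\in\PP$ there is a list of at most $L$ concepts, each of excess loss less than $\eps$, that contains the output with probability at least $1-\delta$.

\begin{theorem}[Local Lyusternik--Shnirel'man theorem~\cite{CCMY}]\label{t-ls}
Let $n\ge1$. A finite closed cover of $\Sph^n$ in which no set contains an antipodal pair has overlap at least $(n+3)/2$.
\end{theorem}

A \emph{mistake tree} of depth $D$ is a complete binary tree with $D$ levels of internal nodes, each labeled by a domain point and having outgoing edges labeled $-$ and $+$. It is \emph{shattered} if each root-to-leaf path is consistent with a concept. The Littlestone dimension is the largest depth of a shattered tree. The next lemma goes back to Shelah and Hodges; we recall the argument from~\cite{ALMM} to fix the constants.

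\begin{lemma}\label{l-hodges}
A class that shatters a mistake tree of depth $2^N-1$ contains thresholds on some $N$ points of that tree.
\end{lemma}
\begin{proof}
The case $N=0$ is trivial. For $N\ge1$, fix a concept $h$ and color each internal node by the value of $h$ on its point. A $2$-colored tree of depth $a+b-1$ has an embedded subtree of depth $a$ in the first color or of depth $b$ in the second, by induction on $a+b$. So there is a shattered subtree of depth $2^{N-1}$ on which $h$ has a constant value $y$. Let $x$ be the point at its root. By induction, the concepts with value $-y$ at $x$ contain thresholds on $N-1$ points of the corresponding branch. Add $h$ and $x$ as the last concept and point if $y=+$, and as the first ones if $y=-$.
\end{proof}

\subsection{Geometric toolbox}
Consider $k+1$ disjoint subclasses in a placement in $\R^k$. A hyperplane meets all their hulls exactly when the orientation determinant vanishes somewhere on the product of the hulls. This determinant is affine in each argument, and is nonzero when the arguments are concepts. So it vanishes somewhere exactly when it takes both signs on concepts. Consequently, being well separated depends only on the orientations of the $(k+1)$-tuples, that is, on the \emph{order type} of the placement.

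\begin{theorem}[Alon and Kalai~\cite{AK}]\label{t-ak}
For all $K\ge k+1$ there is $c=c(K,k)$ with the following property. Every finite family of nonempty compact convex sets in $\R^k$ either has $K$ members no $k+1$ of which are met by a hyperplane, or admits $c$ hyperplanes that together meet all its members.
\end{theorem}

\begin{theorem}[Radial isotropic position~\cite{Tyler,DuT}]\label{t-tyler}
Let $\sigma$ be an absolutely continuous probability measure on $\R^d$. There is a unique symmetric positive definite matrix $A=A(\sigma)$ of determinant $1$ such that
\[
\mathop{\mathbb E}_{v\sim\sigma}\left\langle u,\frac{Av}{\|Av\|}\right\rangle^2=\frac1d
\qquad\text{for every unit vector }u.
\]
Moreover, $A(\sigma)$ is continuous with respect to weak convergence of such measures.
\end{theorem}
Here $A^{-2}$ is Tyler's scatter matrix of $\sigma$.

\section{From stacks to spheres}\label{s-main}

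\subsection{Gaps and partitions}
Fix a subclass, and suppose that the excess losses of its concepts avoid an interval. The set of its concepts whose excess loss lies below that interval is then unaffected by small changes of the distribution, so a learner can identify it exactly. Our first lemma says that such a gap exists unless the subclass contains thresholds on a random tuple with noticeable probability.

\begin{lemma}[Gap lemma]\label{l-gap}
For all $N$ and $\eps\in(0,1)$ there are an integer $m$ and $p>0$ such that the following holds, with $\gamma=\eps/m$. Let $\mu\in\PP$ have marginal $\lambda$ on $X$. Suppose that a subclass $\mathcal A\subseteq\H$ has, for every $i\in[m]$, a concept $g_i$ with
\[
\eps+(i-1)\gamma<e_\mu(g_i)<\eps+i\gamma.
\]
Then $\mathcal A$ contains thresholds on $(x_1,\dots,x_N)\sim\lambda^N$ with probability at least $p$.
\end{lemma}

In the absence of stacks, one of any sufficiently many well-separated subclasses must therefore have a gap. To exploit this, the learner needs many well-separated subclasses that contain good concepts. These must depend on the distribution, but with only boundedly many options near each distribution. The second lemma provides this.

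\begin{lemma}[Partition lemma]\label{l-partition}
For all $k$ and $\eta>0$ there are integers $R,M$ and $\alpha\in(0,1/4]$ such that the following holds for every placement of a finite class $\H$ in $\R^k$. The simplex of distributions on $\H$ has a closed cover $(B_f)$ of overlap at most $M$, indexed by the maps $f\colon\H\to[R]$. If $\pi\in B_f$ and $\max_h\pi(h)<\alpha$, then for every hyperplane the parts $f^{-1}(j)$ whose hulls meet it have total $\pi$-mass at most $\eta$.
\end{lemma}

\subsection{A cover of bounded overlap}
\begin{proposition}\label{p-cover}
For all $N$ and $\eps\in(0,1)$ there is $L$ such that, whenever $\st(\H)\le N$, the space $\PP$ has a finite closed cover of overlap at most $L$ in which each set is labeled by a concept of excess loss at most $2\eps$ throughout that set.
\end{proposition}
\begin{proof}
A larger stack contains a smaller one, so we can fix a placement in $\R^k$, $k\le N$, with no $N$-stack. Take $m,\gamma,p$ from Lemma~\ref{l-gap}. Let $K=\max(k+1,\lceil N/p\rceil)$ and $c=c(K,k)$. Take $R,M,\alpha$ and the sets $B_f$ from Lemma~\ref{l-partition}, with $\eta=1/(2c)$. All these constants depend only on $k$, $N$, and $\eps$.

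Call $h$ \emph{good} for $\mu$ if $e_\mu(h)\le\eps$. Choose $T$ with $|\H|\exp(-T\eps)<\alpha$, and let $\pi_\mu$ be the distribution on $\H$ proportional to $\exp(-Te_\mu(h))$. It is continuous in $\mu$, and it gives total mass less than $\alpha$ to the concepts that are not good.

The cover consists of closed sets of two kinds. For each $h\in\H$, take
\[
U_h=\{\mu:\pi_\mu(h)\ge\alpha\},
\]
labeled by $h$. For each $f\colon\H\to[R]$, $j\in[R]$, $i\in[m]$, and nonempty $G\subseteq f^{-1}(j)$, take the set $V_{f,j,i,G}$ of all $\mu$ such that $\pi_\mu\in B_f$ and
\[
e_\mu(h)\le\eps+(i-1)\gamma\quad\text{for }h\in G,
\qquad
e_\mu(h)\ge\eps+i\gamma\quad\text{for }h\in f^{-1}(j)\setminus G.
\]
Label it by a fixed element of $G$. All labels have the required excess loss. For fixed $f,j,i$, different sets $G$ give disjoint sets $V_{f,j,i,G}$. Hence the overlap is at most $1/\alpha+MRm$.

It remains to check that these sets cover $\PP$. Suppose that $\mu$ lies in no $U_h$, and choose $f$ with $\pi_\mu\in B_f$. Consider the parts $f^{-1}(j)$ that contain a good concept. Their total mass exceeds $3/4$, whereas any $c$ hyperplanes meet the hulls of parts of total mass at most $c\eta=1/2$. By Theorem~\ref{t-ak}, some $K$ of these parts are well separated.

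Suppose that all $K$ satisfied the hypothesis of Lemma~\ref{l-gap}. Then the expected number of them that contain thresholds on a $\lambda^N$-random tuple would be at least $Kp\ge N$, and some tuple would give an $N$-stack. So for one of these parts $f^{-1}(j)$ and some $i\in[m]$, no concept in the part has excess loss strictly between $\eps+(i-1)\gamma$ and $\eps+i\gamma$. Let $G$ consist of its concepts of excess loss at most $\eps+(i-1)\gamma$. The part contains a good concept, so $G$ is nonempty, and $\mu\in V_{f,j,i,G}$.
\end{proof}

\subsection{List replicability and spherical dimension}
The passage from covers to learners and to spheres follows~\cite{CCMY,CMW}.

\begin{proof}[Proof of Theorem~\ref{t-list}]
Assume $\eps<1$ and apply Proposition~\ref{p-cover} with $\eps/5$. Each $\mu$ has a neighborhood that meets only those sets of the cover that contain $\mu$. By the Lebesgue number lemma, there is $0<r\le\eps/5$ such that every ball of radius $r$ meets at most $L$ sets.

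The learner outputs the label of the first set that contains the empirical distribution. For a sample size depending only on $|X|$, $r$, and $\delta$, the empirical distribution is within $r$ of $\mu$ with probability at least $1-\delta$. In that event, the output is the label of one of the at most $L$ sets that meet the $r$-ball around $\mu$. The excess loss is $2$-Lipschitz in the distribution, so these labels have excess loss at most $2\eps/5+2r<\eps$ under $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
It suffices to consider finite domains. Apply Proposition~\ref{p-cover} with $\eps=1/5$, and pull the cover back along a map witnessing $\sd(\H)\ge n\ge1$. On realizable distributions the excess loss equals the loss, so each label has loss at most $2/5$ throughout its pulled-back set. By~\eqref{e-flip}, no such set contains an antipodal pair. Theorem~\ref{t-ls} gives $n\le2L-3$.
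\end{proof}

\section{Applications of the stacking number}\label{s-app}

\subsection{Classes of bounded width}
The \emph{incidence graph} of $\H$ has vertex set $\H\sqcup X$ and an edge $hx$ whenever $h(x)=+$. A \emph{merge sequence}~\cite{DT} of a graph is a sequence $(P_1,R_1),\dots,(P_\ell,R_\ell)$ such that:
\begin{itemize}
\item $P_1,\dots,P_\ell$ are successively coarser partitions of the vertices, starting with the singletons and ending with a single part;
\item $R_1\subseteq\dots\subseteq R_\ell$ are sets of pairs of vertices;
\item for any two parts of $P_t$, possibly equal, the pairs between them that are not in $R_t$ are either all edges or all non-edges.
\end{itemize}
The \emph{radius-one merge-width} is the least $w$ for which there is a merge sequence in which, for every $t\ge2$, each vertex together with its $R_t$-neighbors meets at most $w$ parts of $P_{t-1}$.

\begin{proof}[Proof of Theorem~\ref{t-examples}]
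(1) Write $h(x)=\operatorname{sign}\langle\varphi(h),u_x\rangle$ with vectors in $\R^w$ and all inner products nonzero. A small perturbation makes $\varphi$ a placement. Every subclass of a stack takes both values at $x_1$, so the hyperplane $u_{x_1}^\perp$ meets all their hulls. Hence there is no $(w+1)$-stack.

(2) By binary search, thresholds on $2^{w+1}-1$ points shatter a mistake tree of depth $w+1$. So no placement has a stack of this size.

(3) Fix a merge sequence of width at most $w$. Order the vertices so that all parts of all the partitions are intervals, and place $\H$ on the line in this order. We use the following consequence of the definition:
\begin{quote}
$(*)$ If $u,u'$ lie in the same part of $P_t$ and a third vertex $v$ is adjacent to exactly one of them, then $vu\in R_t$ or $vu'\in R_t$.
\end{quote}
Suppose that the points $x_1,\dots,x_N$ and the subclasses $\mathcal A_1<\dots<\mathcal A_N$ form a stack, with $N=4w+1$. Let $t\ge2$ be the first index for which two of the points lie in the same part of $P_t$. Each $\mathcal A_j$ has a concept that distinguishes these two points. By $(*)$, these $N$ concepts lie in at most $2w$ parts of $P_{t-1}$. So one part contains three of them. Being an interval, it contains a whole subclass $\mathcal A_j$.

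This subclass has two concepts that differ on all of $x_1,\dots,x_N$. By $(*)$ again, the $N$ points lie in at most $2w$ parts of $P_{t-1}$. But by the choice of $t$ they lie in distinct parts, a contradiction.

(4) Place $\H$ on the line in the given order, and suppose that there is an $N$-stack. Take its $N$ points together with $N-1$ added points that separate its consecutive subclasses. Each subclass has at least $N+1$ patterns on the former and its own constant pattern on the latter. This gives $N(N+1)$ patterns on $2N-1$ points.
\end{proof}

\subsection{Boolean combinations}
\begin{proof}[Proof of Theorem~\ref{t-boolean}]
We may assume that the matrices are finite. For each $i\in[q]$, let $\varphi_i\colon\H\to\R^{k_i}$, $k_i\le N$, be a placement in which $A_i$ has no $N$-stack. Perturb these maps, keeping their order types, so that $\varphi=(\varphi_1,\dots,\varphi_q)$ is a placement in $\R^k$, where $k=\sum_i k_i\le qN$.

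By Ramsey's theorem, there is $n$ such that every coloring of the pairs in $[n]$ with $4^q$ colors has a homogeneous set of size $2N+1$. Let $c=\max_{k'\le N}c(N+1,k')$ and fix an integer $N'>qn^N\cdot qNc$. Suppose that $\H$ has an $N'$-stack in $\varphi$, and keep only its first $n$ points.

Fix a subclass of the stack, with thresholds $h_0,\dots,h_n$. Color each pair $a<b$ in $[n]$ by
\[
\bigl(A_i(h_a,x_b),\,A_i(h_b,x_a)\bigr)_{i\in[q]},
\]
and take a homogeneous set of size $2N+1$. Since $h_a(x_b)\ne h_b(x_a)$, the two entries of its color differ for some $i$. Take the $N+1$ concepts in the odd positions of the homogeneous set and the $N$ points in the even positions. They form thresholds in $A_i$, possibly after both orders are reversed.

By the pigeonhole principle, more than $qNc$ subclasses give the same index $i$ and the same ordered tuple of points. The preimage of a hyperplane in $\R^{k_i}$ under the coordinate projection is a hyperplane in $\R^k$. So a hyperplane in $\R^{k_i}$ meets at most $qN$ of the $\varphi_i$-hulls of these subclasses, and $c$ hyperplanes cannot meet them all. By Theorem~\ref{t-ak}, some $N$ of the subclasses are well separated in $\varphi_i$. They form an $N$-stack of $A_i$, a contradiction. Thus $\st(\H)\le N'$.
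\end{proof}

\subsection{Disambiguations}
\begin{proof}[Proof of Corollary~\ref{c-disamb}]
By Theorems~\ref{t-main},~\ref{t-examples}, and~\ref{t-boolean}, the spherical dimension of such a combination is bounded in terms of $q$ and $w$. It remains to recall from~\cite{CMW} why a disambiguation of $\Sph^n$ has $\sd\ge n$.

Take a sufficiently fine antipodally symmetric triangulation of $\Sph^n$. From each antipodal pair of vertices choose one vertex $v$, and map $v$ to $(v,+)$ and $-v$ to $(v,-)$. Extend this map linearly to the simplices. For each simplex $\tau$, some concept is $+$ on $\tau$ and $-$ on $-\tau$, and this concept realizes the image of $\tau$. We obtain an equivariant map from $\Sph^n$ to the realizable distributions on a finite subdomain.
\end{proof}

\appendix

\section{Proof of the gap lemma}\label{a-gap}
We build a mistake tree by repeated splitting, as is customary in stable regularity~\cite{MS}. The evenly spaced losses are what keeps both sides of each split large.

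\begin{proof}[Proof of Lemma~\ref{l-gap}]
Put
\[
D=2^N-1,\qquad m=\bigl\lceil(12/\eps)^{2^D}\bigr\rceil,\qquad \rho=\gamma2^{-m},\qquad p=\rho^N.
\]
The \emph{type} of $x\in X$ is the vector $(g_1(x),\dots,g_m(x))$. Call $x$ \emph{frequent} if the points of its type have $\lambda$-mass at least $\rho$. The other points have total mass at most $\gamma$. Since
\[
\lambda\{x:g_i(x)\ne g_j(x)\}\ge|e_\mu(g_i)-e_\mu(g_j)|\ge(|i-j|-1)\gamma,
\]
the concepts $g_i$ and $g_j$ disagree on frequent points of total mass at least $(|i-j|-2)\gamma$.

Let $J\subseteq[m]$ have size $s\ge8$, and list it in increasing order. For $t\le\lfloor s/2\rfloor$, pair its $t$-th element with its $(t+\lceil s/2\rceil)$-th element. This gives at least $s/3$ disjoint pairs. The concepts of each pair disagree on frequent points of mass at least $(s/2-2)\gamma\ge s\gamma/4$. By averaging, some frequent point distinguishes at least $s^2\gamma/12$ pairs. This point splits $J$ into two parts, each of size at least $s^2\gamma/12$.

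In terms of the normalized size $u=s\gamma/12$, both parts have normalized size at least $u^2$. Start with $J=[m]$, for which $u=\eps/12$, and split repeatedly. After $t\le D$ rounds, each part has size at least
\[
\frac{12m}{\eps}\left(\frac{\eps}{12}\right)^{2^t}\ge\frac{12}{\eps}>8.
\]
So all $D$ rounds can be carried out, and $\{g_1,\dots,g_m\}$ shatters a mistake tree of depth $D$ labeled by frequent points. By Lemma~\ref{l-hodges}, it contains thresholds on a tuple of $N$ frequent points. It then contains thresholds on every tuple with the same sequence of types, and such tuples have $\lambda^N$-mass at least $\rho^N=p$.
\end{proof}

\section{Proof of the partition lemma}\label{a-partition}
Following Yao and Yao~\cite{YY}, we iterate a partition in which every hyperplane avoids cells carrying a fixed fraction of the mass. Each step uses radial isotropic position, familiar from Forster's work on sign-rank~\cite{Forster}. What matters here is that this position is continuous in the measure.

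\begin{proof}[Proof of Lemma~\ref{l-partition}]
\emph{Constants.} Let $d=k+1$. Fix a finite arrangement of $z$ linear hyperplanes in $\R^d$ whose closed chambers $D_1,\dots,D_b$ meet the unit sphere in sets of Euclidean diameter less than $1/\sqrt{2d}$. Choose $r\ge1$ with $(1-\frac1{2d})^r\le\eta/4$, and put
\[
R=b^r,\qquad \beta=\frac{\eta}{4rR},\qquad Z=zrR,\qquad M=R^{kZ},\qquad
\alpha=\min\Bigl(\frac14,\frac{\eta}{2kZ}\Bigr).
\]
We identify $[R]$ with the set of words of length $r$ over $[b]$.

\emph{Smoothing.} Let $v_h=(\varphi(h),1)\in\R^d$. Any $d$ of these vectors are linearly independent. So we can choose closed balls $O_h$, centered at $v_h$ and of positive radius, such that every linear hyperplane meets at most $k$ of them. For a distribution $\pi$ on $\H$, let $\nu$ be the mixture of the uniform distributions on the balls $O_h$ with weights $\pi(h)$. Let $\Gamma$ be the standard Gaussian measure on $\R^d$.

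\emph{Cells.} We define closed convex cones $C_\omega=C_\omega(\pi)$ for all words $\omega$ of length at most $r$, starting with $C_\emptyset=\R^d$. If $\omega$ has length less than $r$, let
\[
\sigma_\omega=\frac{\nu|_{C_\omega}+\beta\Gamma}{\nu(C_\omega)+\beta},
\qquad A_\omega=A(\sigma_\omega),
\qquad C_{\omega j}=C_\omega\cap A_\omega^{-1}D_j\quad(j\in[b]).
\]
The cells of each level cover $\R^d$ and intersect in null sets. The preimages of the hyperplanes of the arrangement under the matrices $A_\omega$ are called \emph{walls}. There are at most $Z$ walls.

Every $A_\omega$ is continuous in $\pi$, by induction on the length of $\omega$. Indeed, if $\pi_n\to\pi$, the matrices that define $C_\omega$ converge, so the indicators of $C_\omega(\pi_n)$ converge to that of $C_\omega(\pi)$ almost everywhere. By dominated convergence, the measures $\sigma_\omega$ converge in total variation, and Theorem~\ref{t-tyler} applies.

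\emph{Crossings.} Fix a linear hyperplane $P$, and call a cell \emph{crossed} if it contains a nonzero vector of $P$. Let $m_t$ be the total $\nu$-mass of the crossed cells of level $t$. Consider a crossed cell $C_\omega$ of level $t<r$, and let $u$ be a unit normal of $A_\omega P$. For $v\sim\sigma_\omega$, the variable $\langle u,A_\omega v/\|A_\omega v\|\rangle^2$ lies in $[0,1]$ and has mean $1/d$. So it is at least $\frac1{2d}$ with probability at least $\frac1{2d}$. When this happens, any chamber containing $A_\omega v$ meets $u^\perp$ only at the origin, by the diameter bound.

It follows that the children of $C_\omega$ that are not crossed have total $\nu$-mass at least $\nu(C_\omega)/(2d)-\beta$. Only crossed cells have crossed children, so
\[
m_{t+1}\le\Bigl(1-\frac1{2d}\Bigr)m_t+\beta R,
\qquad\text{and hence}\qquad
m_r\le\frac\eta4+r\beta R=\frac\eta2.
\]

\emph{The cover.} For $f\colon\H\to[R]$, let
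\[
B_f=\{\pi: v_h\in C_{f(h)}(\pi)\text{ for all }h\in\H\}.
\]
These sets cover the simplex, and they are closed because the matrices $A_\omega$ are continuous. For a fixed $\pi$, at most $kZ$ of the vectors $v_h$ lie on walls, and each of the others lies in exactly one cell of level $r$. So $\pi$ belongs to at most $R^{kZ}=M$ of the sets $B_f$.

Finally, let $\pi\in B_f$ satisfy $\max_h\pi(h)<\alpha$. Fix a hyperplane in $\R^k$, and let $P$ be the corresponding linear hyperplane in $\R^d$. If the hull of $f^{-1}(\omega)$ meets the hyperplane, then the convex cone $C_\omega$ contains a vector of $P$ with last coordinate $1$, so it is crossed. If the ball $O_h$ meets no wall, it is contained in $C_{f(h)}$. At most $kZ$ balls meet a wall. Therefore the parts whose hulls meet the hyperplane have total $\pi$-mass at most $m_r+kZ\alpha\le\eta$.
\end{proof}

\section{VC dimension does not bound the stacking number}\label{a-limit}
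We use two standard facts. The same-type lemma~\cite{BV} says that any $N$ disjoint finite sets in $\R^k$, whose union is in general position, have well-separated subsets of relative size at least $c'(N,k)>0$. For fixed $k$, the number of order types of $n$ labeled points in $\R^k$ is $2^{O(n\log n)}$~\cite{GP}.

\begin{proof}[Proof of Proposition~\ref{p-limit}]
Fix $N$; implicit constants depend only on $N$. The concepts are the $n=q^2+q+1$ points of a projective plane of large order $q$. Order each line uniformly at random, independently of the others. The domain consists of all final segments of these orders, and a concept is $+$ on the segments that contain it.

If three segments were shattered, the first two would share at least two points. They would then lie on one line and be nested, which is impossible for a shattered pair. Hence $\VC\le2$.

Fix the order type of a placement in dimension at most $N$. By the same-type lemma, we can fix on each line $N$ well-separated sets of size $\Omega(q)$. Cut the random order of the line into consecutive blocks $0,\dots,N$ of nearly equal length. With probability $1-2^{-\Omega(q)}$, each of the $N$ sets meets each block. In that case the sets form an $N$-stack, with $x_b$ the union of the blocks $b,\dots,N$. The probability that this fails on every line is $2^{-\Omega(qn)}$. For large $q$, a union bound over the order types gives a class with $\st>N$.
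\end{proof}

\end{document}
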